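# Safe Control of Second-Order Systems in Polytopes: Outward Actuation in Place of Gravity Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order systems with bounded inputs whose position must stay in a finite union of polytopes. Alyaseen, Atanasov and Cortés obtained a piecewise affine control barrier function (CBF) that retains every allowed position, assuming full actuation and an input bound that dominates the potential force everywhere. We prove that such a CBF exists under weaker hypotheses. For smooth dynamics, full actuation can be replaced by controllability of the linearizations. Domination can be replaced by the ability to accelerate *outward* at states that graze a face, together with an acceleration bound that is automatic when the dynamics grow at most linearly in the velocity. For fully actuated systems with a position-dependent input matrix and such growth, this gives an input threshold determined by the normal forces on the faces. For a single polytope, no smaller threshold is valid for all drifts with those normal forces. As an example, one arbitrarily weak motor suffices for a chain of weakly coupled inverted pendulums in a box. Our CBF comes from compactness arguments and is not given in closed form.

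## I. Introduction

A CBF certifies that a set of states can be kept invariant with the available inputs. For a mechanical system the specification usually concerns positions, and the designer must decide which velocities to allow. One natural choice is to allow only slow motion. This works if the actuators can hold the system still in every allowed configuration, but many balancing mechanisms have motors that are too weak or too few for that. We show that such systems can still admit a CBF that excludes no position.

*Literature review:* See [3] for CBFs and [4] for their high-order version. The closest work is [1], which treats finite unions of polytopes. Its main result [1, Thm. IV.2] gives a max-min affine CBF for fully actuated systems with $\|u\|\le d$, provided $d>k_Gk_1$. Here $k_1$ bounds the acceleration due to potential forces and $k_G$ bounds the inertia. A continuous safety filter then follows from [2]. The earlier design [5] for box constraints also needs inputs that overcome gravity. The recent work [6] treats unions of balls, again with full actuation and a sufficient lower bound on the input. CBFs for structured classes of underactuated systems are constructed in [7], [8].

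Our starting point is a classical fact: outward forces on the boundary of a region produce trajectories that never leave it. It underlies Ważewski's principle [9], Hartman's condition and bound sets [10], [11], and the solutions of Whitney's pendulum problem [12], [13]. In control it has been used to rule out global stabilization [14]. The trajectories it provides are typically unstable, so they do not by themselves give a CBF. To stabilize them we borrow from patchy feedback [15], funnel composition [16] and the Lyapunov analysis of periodic orbits [17]. Our last step is in the spirit of converse barrier theorems [18].

*Statement of Contributions:* Theorem III.5 gives a CBF of the max-min affine form used in [1], with the same strict boundary inequality and no position lost, together with a locally Lipschitz safe controller.¹ It assumes an outward actuation condition, and either full actuation or smooth dynamics with controllable linearizations. The hypotheses of [1, Thm. IV.2] imply ours (Corollary IV.1), and the converse fails (Section V). For the system class of [1], Theorem IV.2 gives a sufficient input bound that involves only the normal forces on the faces. For a single polytope, it also shows that this bound is optimal given those forces. Unlike [1], we give neither a formula for the CBF nor a bound on its number of affine pieces.

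¹ Norms are Euclidean, smooth means $C^\infty$, and $\operatorname{co}$ is the convex hull. We write $\operatorname{Proj}(q,v)=q$, and $G^\dagger=G^\top(GG^\top)^{-1}$ when $G$ has full row rank.

## II. Problem Statement

Consider the system
$$\dot q=v,\qquad \dot v=f(x)+G(x)u,\qquad x=(q,v)\in\mathbb R^{2n},\tag{1}$$
where $f$ and $G$ are locally Lipschitz. Inputs lie in a compact convex set $\mathcal U\subset\mathbb R^m$ with nonempty interior. A *feedback* is a locally Lipschitz map $\mu:\mathbb R^{2n}\to\mathcal U$, and $X_\mu$ denotes the closed-loop vector field.

The allowed positions form a finite union $P=\bigcup_\ell P_\ell$ of bounded polytopes with nonempty interior,
$$P_\ell=\{q \mid h_i(q):=a_i^\top q+b_i\ge0,\ i\in\mathcal I^\ell\},\qquad a_i\ne0 .$$
We impose no condition on how they overlap. Let $D_\ell$ be the diameter of $P_\ell$, and put $\mathcal C_\ell=P_\ell\times\mathbb R^n$ and $\mathcal C=P\times\mathbb R^n$.

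**Assumption 1** (Controllability). One of the following holds:

(a) $G(x)$ has rank $n$ for all $x\in\mathcal C$;

(b) $f$ and $G$ are smooth, and the linearization of (1) along any trajectory in $\mathcal C$ with a smooth input is controllable on every time interval of positive length. •

**Problem 1.** Find a feedback $\mu$ and a function
$$B(x)=\max_j\min_{i\in\mathcal J^j}B_i(x),$$
built from finitely many affine functions $B_i$, such that $\mathcal C^s=\{B\ge0\}$ satisfies:

(i) $\mathcal C^s$ is a compact subset of $\mathcal C$;

(ii) $\operatorname{Proj}(\mathcal C^s)=P$;

(iii) $\nabla B_i^\top X_\mu(x)>0$ whenever $i\in\mathcal J^j$ and $B(x)=\min_{i'\in\mathcal J^j}B_{i'}(x)=B_i(x)=0$.

By (iii), a trajectory starting on $\partial\mathcal C^s$ immediately enters the interior of one of the polytopes forming $\mathcal C^s$. Hence $\mu$ renders $\mathcal C^s$ invariant. By compactness, (iii) survives small perturbations of the dynamics. It also implies the general safety condition [1, Condition 1], which is the hypothesis of the quadratic-program filter in [1, Thm. III.3].

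## III. Existence of Control-Invariant Set

A state $x\in\mathcal C_\ell$ is *admissible* if $a_i^\top v\ge0$ for every $i\in\mathcal I^\ell$ with $h_i(q)=0$. It is *entering* if all these inequalities are strict. In particular, interior states are entering. For any $x\in\mathbb R^{2n}$, the grazed constraints are
$$I_\ell(x)=\{i\in\mathcal I^\ell\mid h_i(q)=0,\ a_i^\top v=0\}.$$

**Condition 1** (Outward Actuation). For each $\ell$ there is $R_\ell>0$ such that, at every admissible $x\in\mathcal C_\ell$ with $\|v\|\le R_\ell$, some $u\in\mathcal U$ satisfies
$$a_i^\top(f(x)+G(x)u)<0\quad\text{for all } i\in I_\ell(x),\tag{2}$$
$$\|f(x)+G(x)u\|<R_\ell^2/(2D_\ell).\tag{3}$$

The vector $a_i$ points into $P_\ell$, so (2) asks for an outward acceleration. If $f$ and $G$ grow at most linearly in $v$, then (3) holds for every $u\in\mathcal U$ once $R_\ell$ is large.

Our first lemma adapts the classical argument of [9]–[13] to controlled motion in a polytope.

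**Lemma III.1** (Every Position Has a Safe Velocity). *Under Assumption 1 and Condition 1, for each $\ell$ there are a feedback $\mu_\ell$ and a compact set $\Lambda_\ell\subset\mathcal C_\ell$, forward invariant under $\mu_\ell$, such that:*

*(i) $\operatorname{Proj}(\Lambda_\ell)=P_\ell$;*

*(ii) every state of $\Lambda_\ell$ is entering and has $\|v\|<R_\ell$, and both its trajectory for $t>0$ and its limit set lie in $\operatorname{int}\mathcal C_\ell$;*

*(iii) near $\Lambda_\ell$, the field $X_{\mu_\ell}$ is smooth and $\mu_\ell$ takes values in $\operatorname{int}\mathcal U$.*

*Proof.* We drop the index $\ell$ and put $\alpha=R^2/(2D)$. Consider the closed set
$$\Sigma=\{x\mid \operatorname{dist}(q+tv,P)\le\alpha t^2/2\ \text{ for all }t\ge0\}.$$
Taking $t=0$ and then $t$ small shows that its states lie in $\mathcal C$ and are admissible. They satisfy $t\|v\|\le D+\alpha t^2/2$ for all $t$, so $\|v\|\le\sqrt{2\alpha D}=R$. Thus $\Sigma$ is compact and Condition 1 applies on it.

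For $x\in\Sigma$, choose $u_x$ satisfying (2) and (3). Since these are strict, we may take $u_x\in\operatorname{int}\mathcal U$. Extend it to nearby states $x'$ as a constant in case (b) of Assumption 1. In case (a), extend it as
$$u_x+G^\dagger(x')\big[f(x)+G(x)u_x-f(x')-G(x')u_x\big],$$
which makes the acceleration constant. Near $x$ we have $I(x')\subset I(x)$, so the extension satisfies (2) and (3) there and stays in $\operatorname{int}\mathcal U$. These requirements are convex in $u$. A smooth partition of unity therefore gives a feedback $\mu$ that satisfies them, with $X_\mu$ smooth, on an open set $N\supset\Sigma$.

Let $\chi$ be a smooth cutoff with compact support in $N$ and $\chi=1$ on $\Sigma$. Fix $y\in\operatorname{int}P$ and $0<\epsilon<\alpha/D$, and let $\pi$ be the nearest-point projection onto $P$. Consider the auxiliary equation
$$\ddot q=F(x):=\chi\,(f+G\mu)+(1-\chi)\,\epsilon\,(\pi(q)-y).$$
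The map $F$ is locally Lipschitz, and $\alpha':=\sup\|F\|<\alpha$. If $h_i(q)=0$, then $a_i^\top(q-y)=-h_i(y)<0$. Hence $a_i^\top F(x)<0$ whenever $q\in P$ and $i\in I(x)$. A solution through such a state has $h_i<0$ just before and just afterwards. This gives the following fact.

(∗) Suppose $h_i(q(t))=0$. If the solution lies in $P$ just before $t$, then $a_i^\top v(t)<0$. If it lies in $P$ just after $t$, then $a_i^\top v(t)>0$.

Let $\Lambda$ be the set of states whose auxiliary solution has $q(t)\in P$ for all $t\ge0$. It is closed and forward invariant. Taylor's formula gives $\Lambda\subset\Sigma$ and $\|v\|\le\sqrt{2\alpha'D}<R$ on $\Lambda$. In particular, these solutions are trajectories of $X_\mu$, and (iii) holds. Claim (ii) follows from (∗) and the invariance of limit sets in both time directions.

To prove (i), suppose that no state above some $q_0\in\operatorname{int}P$ belongs to $\Lambda$. The solution from $(q_0,v)$ then reaches $\partial P$ at a first time $T(v)>0$. By (∗) it leaves $P$ immediately, so $T$ is continuous. Hence $\Phi(v)=q(T(v))-q_0$ is continuous and never zero. For $\|v\|=2R$ and $0<t\le t_1:=2D/\|v\|$,
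$$v^\top(q(t)-q_0)\ge t\|v\|\big(\|v\|-\alpha t/2\big)>t\|v\|^2/2 .$$
Thus $\|q(t_1)-q_0\|>D$, so $T(v)<t_1$ and $v^\top\Phi(v)>0$. By Brouwer's theorem, $\Phi$ has a zero in the ball of radius $2R$, a contradiction. The compact set $\operatorname{Proj}(\Lambda)$ therefore contains $\operatorname{int}P$, and so equals $P$. ∎

The set $\Lambda_\ell$ may have empty interior, as it does when it is part of the stable manifold of a saddle. To meet Problem 1(iii), we must make enough of its trajectories robust, using one feedback for all $\ell$. Put $R=\max_\ell R_\ell$ and
$$\Omega=\{x\mid q\in\operatorname{int}P,\ \|v\|<R\}.$$

**Definition of attracting pairs:** An *attracting pair* $(\mu,\mathcal A)$ is a feedback together with a nonempty compact set $\mathcal A\subset\Omega$ that is asymptotically stable for $X_\mu$. Its *basin* consists of the states whose trajectories stay in $\Omega$ and converge to $\mathcal A$. The pair is a *cycle* if $\mathcal A$ is an equilibrium or a periodic orbit. The pair *captures* $x$ in $\mathcal C_\ell$ if $x\in\mathcal C_\ell$ is entering and the basin contains $N\cap\operatorname{int}\mathcal C_\ell$ for some neighborhood $N$ of $x$. The captured states form a relatively open subset of $\mathcal C_\ell$.

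**Definition of traps:** A *trap* for $(\mu,\mathcal A)$ is a subset $S=\{\psi\le0\}$ of the basin, where $\psi$ is smooth, negative on $\mathcal A$, equal to $1$ outside a compact set, and satisfies $\nabla\psi^\top X_\mu<0$ on $\{\psi=0\}$. It remains a trap if $\mu$ is changed outside $S$.

We use the converse Lyapunov theorem [19], [20], applied to $X_\mu$ on $\Omega$. It states that the basin is open and carries a smooth function $V\ge0$ that has compact sublevel sets, vanishes exactly on $\mathcal A$, and satisfies $\nabla V^\top X_\mu<0$ off $\mathcal A$. Smoothly saturating $V-c$ shows that $\{V\le c\}$ is a trap for each $c>0$. A trap can thus be chosen inside any neighborhood of $\mathcal A$, or with any given compact subset of the basin in its interior.

Given a trap $S$ and another feedback $\mu'$, we say that $y$ *crosses* into $S$ under $\mu'$ in either of two cases:

- $\psi(y)<0$;
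- $\psi(y)>0$, and the $\mu'$-trajectory of $y$ reaches $S$ with $\nabla\psi^\top X_{\mu'}<0$ at the first contact.

**Lemma III.2** (Switching into a Trap). *The crossing states form an open set. For any compact set $Y$ of crossing states, there is a feedback $\tilde\mu$, equal to $\mu$ on $S$, such that the basin of $(\tilde\mu,\mathcal A)$ contains $S$ and every $y\in Y$ whose $\mu'$-trajectory stays in $\Omega$ until it reaches $S$.*

*Proof.* A transversal first contact persists under perturbation of $y$, and its time varies continuously. This proves openness.

Since $Y$ misses $\{\psi=0\}$, the set $Y\setminus S$ is compact. So is the union $Z$ of the $\mu'$-arcs from $Y\setminus S$ to their first contacts. Let $H=Z\cap S$ be the set of these contacts. Choose $\rho,c,M>0$ such that the closed $2\rho$-neighborhood of $H$ lies in $\Omega$ and, on it, both fields $X\in\{X_\mu,X_{\mu'}\}$ satisfy $\nabla\psi^\top X\le-c$ and $\|X\|\le M$. Choose $0<\eta<c\rho/M$ so small that $Z\cap\{\psi\le\eta\}$ lies within $\rho$ of $H$.

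Set $\tilde\mu=\chi\mu+(1-\chi)\mu'$, where $\chi$ is a smooth cutoff equal to $1$ on $S$ and $0$ on $\{\psi\ge\eta\}$. A $\tilde\mu$-trajectory from $Y\setminus S$ follows $\mu'$ until $\psi\le\eta$. From then on $\dot\psi\le-c$ while it remains in the above neighborhood. It therefore reaches $S$ within time $\eta/c$, having moved less than $\rho$. ∎

Next we make a single safe trajectory robust.

**Lemma III.3** (Capture by a Cycle). *Under Assumption 1 and Condition 1, every $x\in\Lambda_\ell$ is captured in $\mathcal C_\ell$ by some cycle.*

*Proof.* Let $x(t)$ be the $\mu_\ell$-trajectory of $x$, and let $\omega\subset\Omega$ be its limit set. Near $\omega$, write $u=\mu_\ell+G^\dagger w$ in case (a) and $u=\mu_\ell+w$ in case (b). This gives a smooth system
$$\dot x=X(x)+g(x)w,\qquad X=X_{\mu_\ell},\tag{4}$$
in which all sufficiently small $w$ are allowed. Its linearization along any trajectory of $X$ in $\omega$ is controllable on every interval. In case (a) this holds because $w$ acts directly on the whole acceleration. In case (b) it holds because feedback preserves controllability.

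*Step 1: a closed reference trajectory.* If $\omega$ contains an equilibrium of $X$, take it as $\Gamma$. If it does not and $n=1$, then $\omega$ is a periodic orbit by the Poincaré–Bendixson theorem, and we take $\Gamma=\omega$.

It remains to treat $n\ge2$ with $X\ne0$ on $\omega$. Call a trajectory of (4) *near* if it stays at distance less than $\delta$ from $\omega$ and has a smooth input with $\|w\|<\delta$. For small $\sigma$ and $\delta$, the vector $\dot x$ is nonzero and almost constant on every interval of length $6\sigma$ along a near trajectory. The trajectory is then injective on such intervals. By compactness of $\omega$, we may reduce $\delta$ so that near trajectories have positive definite controllability Gramians on all intervals of length $\sigma$.

The implicit function theorem now gives a steering property. Any small displacement of the endpoints of a near arc of duration $\sigma$ is realized by a small smooth change of input, supported in the interior of its time interval.

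Fix $z\in\omega$, and take large times $t_1$ and $t_2>t_1+6\sigma$ with $x(t_1)$ and $x(t_2)$ close to $z$. Steering along the $X$-arc from $z$ takes $x(t_2)$ to $x(t_1+\sigma)$ in time $\sigma$. Together with $x|_{[t_1+\sigma,t_2]}$, this forms a near periodic trajectory $\gamma$ with $\gamma(0)=x(t_2)$.

We remove the self-intersections of $\gamma$ while keeping $\gamma(0)$ fixed. They can occur only at pairs of times at least $6\sigma$ apart on the time circle. Cover these pairs by finitely many products $J\times J'$ of closed arcs of length $\sigma$ that are at least $4\sigma$ apart. One of the two arcs, say $J$, is at least $2\sigma$ from time $0$.

Displace the state at the start of $J$ by a small $\theta\in\mathbb R^{2n}$, keep the input on $J$, and reconnect to $\gamma$ by steering on the two adjacent intervals of length $\sigma$. The new trajectory $\gamma_\theta$ agrees with $\gamma$ on $J'$ and at $0$. By backward integration, the equation $\gamma_\theta(s)=\gamma(s')$ with $(s,s')\in J\times J'$ determines $\theta$ as a smooth function of $(s,s')$. Since $2n>2$, these $\theta$ form a null set. Hence arbitrarily small $\theta$ make the images of $J$ and $J'$ disjoint.

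Disjointness survives small perturbations, so the products can be treated in turn. We obtain an embedded near periodic trajectory $\gamma$ through $x(t_2)$. Let $\Gamma$ be its image.

*Step 2: stabilization.* Suppose $\Gamma$ is periodic, with trajectory $\gamma$ and input $w_\gamma$. Its linearization is controllable, so the periodic Riccati equation with identity weights has a positive definite periodic solution [21]. This provides smooth periodic matrices $\Pi(s)\succ0$ and $L(s)$ such that $e^\top\Pi(s)e$ has derivative at most $-\|e\|^2$ along the linearization with input $L(s)e$.

Put $e=y-\gamma(s)$ and $W(y,s)=e^\top\Pi(s)e$. Since $\gamma$ is an embedding, for $y$ near $\Gamma$ the function $W(y,\cdot)$ has a unique nondegenerate minimizer $s(y)$, which is smooth in $y$. Apply $w=w_\gamma(s)+L(s)e$ with $s=s(y)$. Because $\partial_sW=0$ at the minimizer,
$$\frac{d}{dt}W(y,s(y))=\partial_yW\,\dot y+\partial_sW\le-\|e\|^2+O(\|e\|^3).$$
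Thus $\Gamma$ is an asymptotically stable periodic orbit. If $\Gamma$ is an equilibrium, a constant linear gain stabilizes it.

Cutting $w$ off outside a small neighborhood of $\Gamma$ gives a cycle $(\mu,\Gamma)$. Its basin is a neighborhood of $\Gamma$, so in every case it contains $x(T)$ for some $T>0$.

*Step 3: capture.* If $x$ lies in this basin, we are done. Otherwise, let $V$ be the Lyapunov function of the cycle. By Sard's theorem, the function $t\mapsto V(x(t))$ has a regular value $c>V(x(T))$. Then $x$ crosses into $S=\{V\le c\}$ under $\mu_\ell$.

Let $Y$ be a small closed ball of crossing states around $x$. The $\mu_\ell$-trajectories from $Y\cap\operatorname{int}\mathcal C_\ell$ stay in $\Omega$ on $[0,T]$ and end in $S$. Indeed, the constraints active at $x$ increase on a short initial interval because $x$ is entering, and continuous dependence handles the other constraints and the remaining time. Lemma III.2 completes the proof. ∎

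Different cycles may demand conflicting inputs, and interpolating between them can destroy some safe trajectories. We only need to preserve one velocity for each position. The next lemma achieves this for all positions at once.

**Lemma III.4** (Merging without Losing Positions). *Let $K$ be a compact subset of the basin of an attracting pair $(\mu,\mathcal A)$. Let $Q\subset P_\ell$ be compact, and let $O\subset\mathbb R^n$ be open and nonempty. Suppose a cycle $(\mu',\Gamma)$ captures every state of $Q\times O$ in $\mathcal C_\ell$. Then some attracting pair has $K$ in its basin and captures in $\mathcal C_\ell$ a state above each $q\in Q$.*

*Proof.* We may assume that the basin of $(\mu,\mathcal A)$ contains a point $z\in\Gamma$. If it does not, choose a trap $S_0\supset K$ for this pair and a disjoint trap $S_1$ for $(\mu',\Gamma)$. Then replace $\mathcal A$ by $\mathcal A\cup\Gamma$, and $\mu$ by a feedback equal to $\mu$ on $S_0$ and $\mu'$ on $S_1$.

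Take a trap $S=\{\psi\le0\}$ with $K\cup\{z\}$ in its interior. We first put it in general position with respect to the flow $\phi$ of $X_{\mu'}$.

Let $\mathcal P$ be the space of polynomials on $\mathbb R^{2n}$ of degree at most $2n+1$. Their values and gradients can be prescribed at any $n+1$ distinct points. Call $p\in\mathcal P$ *exceptional* if there are $q\in\mathbb R^n$, nonzero rational vectors $v_0,\dots,v_n$ and times $t_0,\dots,t_n\ge0$ such that the points $z_j=\phi_{t_j}(q,v_j)$ are distinct and
$$\begin{aligned}(\psi+p)(z_j)&=0&&\text{for all }j,\\ \nabla(\psi+p)(z_j)^\top X_{\mu'}(z_j)&=0&&\text{whenever }t_j>0.\end{aligned}\tag{5}$$

Fix the $v_j$ and the set of indices with $t_j>0$, and let $s$ be its size. No $z_j$ is an equilibrium, because $v_j\ne0$. Hence (5) consists of $n+1+s$ independent affine equations in $p$. Their coefficients are locally Lipschitz in the $n+s$ free parameters, namely $q$ and the positive times. By Cramer's rule, the solutions locally form a Lipschitz image of a set of dimension
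$$(\dim\mathcal P-n-1-s)+(n+s)=\dim\mathcal P-1 .$$
Taking a countable union, we conclude that the exceptional polynomials form a null set.

Choose a small nonexceptional $p$ and replace $\psi$ by $\psi+\beta p$, where $\beta$ is a fixed smooth compactly supported cutoff equal to $1$ near $S$. The new $S$ is again a trap with $K\cup\{z\}$ in its interior, and $\beta=1$ near it.

We claim that for each $q\in Q$, some $(q,v)$ with $v\in O$ crosses into $S$ under $\mu'$. Take a closed ball $O'\subset O\setminus\{0\}$. Each trajectory from $\{q\}\times O'$ immediately enters the basin of $(\mu',\Gamma)$. Its limit set is then all of $\Gamma$, so it reaches $\operatorname{int}S$. By compactness, all these trajectories do so by a common time $T$.

An orbit visits $\{q\}\times O'$ only finitely often during $[-T,T]$, since $\dot q\ne0$ at each visit. We can therefore choose rational $v_0,\dots,v_n\in O'$ whose arcs $\phi_{[0,T]}(q,v_j)$ are pairwise disjoint. If no $(q,v_j)$ crossed, each arc would either start on $\partial S$ or first meet it tangentially. Then (5) would hold and $p$ would be exceptional. This proves the claim.

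Around each crossing state just found, take a closed ball $Y_q$ of crossing states. Make it so small that $Y_q\cap\mathcal C_\ell$ consists of entering states and $Y_q\cap\operatorname{int}\mathcal C_\ell$ lies in the basin of $(\mu',\Gamma)$. The projections of finitely many of the sets $\operatorname{int}Y_q$ cover $Q$. Applying Lemma III.2 to the union of these balls gives the required pair. ∎

We can now prove the main result.

**Theorem III.5** (Control-Invariance under Outward Actuation). *Under Assumption 1 and Condition 1, Problem 1 has a solution with $\|v\|<\max_\ell R_\ell$ on $\mathcal C^s$.*

*Proof.* We build $\mathcal C^s$ from polytopes of one shape. Given a state $x$, a vector $\xi\in\mathbb R^{2n}$, a full-dimensional box $E$ centered at $0$ and $\tau>0$, let
$$\Delta^0=x+\tau(\xi+2E),\qquad \Delta=\operatorname{co}\big(\{x-\tau\xi\}\cup\Delta^0\big).$$
We call $\Delta^0$ the *base* and $x-\tau\xi$ the *apex*. The state $x$ is the midpoint of the apex and the center of the base, so $x\in\operatorname{int}\Delta$. A facet of $\Delta$ that misses the apex lies in the base. If a facet contains the apex, its inward normal $\nu$ satisfies $\nu^\top(\xi+e)\ge0$ for all $e\in E$. Hence
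$$\nu^\top\xi'>0\qquad\text{for all }\xi'\in\xi+\operatorname{int}E.\tag{6}$$

*Step 1: entry polytopes.* Suppose a pair captures $x=(q,v)$ in $\mathcal C_\ell$. Take $\xi=(v,0)$ and $E=[-\epsilon,\epsilon]^n\times[-M,M]^n$, where $M>\max_{u\in\mathcal U}\|f(x)+G(x)u\|$. Choose $\epsilon$ so small that $a_i^\top(v+2e)>0$ for all $e\in[-\epsilon,\epsilon]^n$ and all $i\in\mathcal I^\ell$ with $h_i(q)=0$. For small $\tau$, the following hold:

- The base lies in $\operatorname{int}\mathcal C_\ell$ and close to $x$, hence in the basin.
- On $\Delta$, the speed is below $R$, and the right-hand side of (1) lies in $\xi+\operatorname{int}E$ for every $u\in\mathcal U$.
- Every state of $\Delta\cap\mathcal C_\ell$ is entering.

We call $\Delta\cap\mathcal C_\ell$ an *entry polytope*. Its projection is a neighborhood of $q$ in $P_\ell$. Only the first property depends on the feedback.

*Step 2: a common feedback.* By Lemmas III.1 and III.3 and compactness, each $P_\ell$ is covered by finitely many compact sets $Q$, each with an open set $O$ and a cycle as in Lemma III.4. Start from any one of these cycles and $K=\emptyset$, and process the sets $Q$, for all $\ell$, in turn.

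At each stage, apply Lemma III.4. Then use Step 1 to cover $Q$ by the projections of finitely many entry polytopes, and add their bases to $K$. The enlarged $K$ is still a compact subset of the current basin.

We end with one attracting pair $(\mu,\mathcal A)$ and finitely many entry polytopes. Their projections cover $P$, and their bases lie in the basin. Let $S=\{\psi\le0\}$ be a trap containing these bases.

*Step 3: covering the trap.* For $x\in S$, take $\xi=X_\mu(x)$. If $x\in\partial S$, choose $E$ so small that $\nabla\psi(x)^\top(\xi+2e)<0$ for all $e\in E$. Otherwise choose any $E$. For small $\tau$,
$$\Delta^0\subset S,\qquad \Delta\subset\Omega,\qquad X_\mu(\Delta)\subset\xi+\operatorname{int}E .$$
Select finitely many of these polytopes whose interiors cover $S$.

Let $\mathcal C^s$ be their union with the entry polytopes. Describe each polytope by the affine functions defining the facets of its $\Delta$, adding the $h_i$, $i\in\mathcal I^\ell$, for an entry polytope. This defines $B$. Requirements (i) and (ii) and the speed bound hold by construction.

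For (iii), let $B(x)=0$. Since $B>0$ on $S$, the state $x$ lies in no base. An active function therefore either defines a facet through an apex or is one of the $h_i$ of an entry polytope. Its derivative along $X_\mu$ is positive, by (6) in the first case and because $x$ is entering in the second. ∎

## IV. Determining Input Magnitude from Boundary Forces

We now take $\mathcal U=\{u\mid\|u\|\le d\}$ with $d>0$ and ask how small $d$ can be. Small and large values of $R_\ell$ in Condition 1 give two different answers.

**Corollary IV.1** (Slow Motion and Outward Drift). *Problem 1 has a solution in each of the following cases.*

*(i) Assumption 1(a) holds and $d>d_0:=\max_{q\in P}\|G^\dagger(q,0)f(q,0)\|$. The speeds in $\mathcal C^s$ can then be made arbitrarily small.*

*(ii) Assumption 1 holds, $f$ grows at most linearly in $v$ on $\mathcal C$, and $a_i^\top f(x)<0$ for all $\ell$, all admissible $x\in\mathcal C_\ell$ and all $i\in I_\ell(x)$. Here $d>0$ is arbitrary.*

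*Proof.* For (i), fix $y\in\operatorname{int}P_\ell$ and take $u=G^\dagger(x)(\epsilon(q-y)-f(x))$. The resulting acceleration is $\epsilon(q-y)$, which satisfies (2). For any small $R_\ell$, and then small $\epsilon>0$, this input lies in $\mathcal U$ and satisfies (3). For (ii), take $u=0$ and $R_\ell$ large. Theorem III.5 applies in both cases. ∎

The following is the system class of [1, Sec. IV].

**Assumption 2** (Position-Dependent Inertia and Linear Growth). On $\mathcal C$, the matrix $G=G(q)$ has rank $n$, and $f(x)=f^1(q)+f^2(x)$ with $\|f^2(x)\|\le k_2\|v\|$ for some $k_2$. •

With $k_1=\max_P\|f^1\|$ and $k_G=\max_P\|G^\dagger\|$, we have $d_0\le k_Gk_1$. Thus Corollary IV.1(i) covers every system treated by [1, Thm. IV.2].

We call the numbers $a_i^\top f(x)$, for admissible $x\in\mathcal C_\ell$ and $i\in I_\ell(x)$, the *normal forces* of $f$. Together with $G$ on the faces, they determine
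$$d_\partial=\sup_{\ell,\,x}\ \min\big\{\|u\| \;\big|\; u\in\mathbb R^m,\ a_i^\top(f(x)+G(q)u)\le0\ \ \forall i\in I_\ell(x)\big\}\in[0,\infty].\tag{7}$$
The supremum is over admissible $x\in\mathcal C_\ell$. Each minimum is feasible, as $u=-G^\dagger f$ shows.

**Theorem IV.2** (Optimal Threshold Given the Normal Forces). *Let Assumption 2 hold.*

*(i) If $d>d_\partial$, then Problem 1 has a solution.*

*(ii) If $P$ is a single polytope and $d<d_\partial$, then there are a position $p\in P$ and a locally Lipschitz drift $\tilde f$, satisfying Assumption 2 and having the same normal forces as $f$, with the following property. Every trajectory of (1) with drift $\tilde f$ and $q(0)=p$ leaves $\mathcal C$, whatever the initial velocity and the measurable input in $\mathcal U$.*

*Proof.* (i) Add $\epsilon G^\dagger(q)(q-y)$, with $y\in\operatorname{int}P_\ell$, to the minimizer in (7). For small $\epsilon>0$, the result lies in $\mathcal U$ and satisfies (2). By linear growth, (3) holds for large $R_\ell$. Theorem III.5 applies.

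(ii) Drop the index $\ell$. Choose an admissible state $(\bar q,\bar v)$ at which the minimum in (7) exceeds $d$, and let $I=I(\bar q,\bar v)$. The compact convex set $f(\bar q,\bar v)+G(\bar q)\mathcal U$ misses the cone $\{w\mid a_i^\top w\le0,\ i\in I\}$. By separation, there is a nonnegative combination $a$ of the $a_i$, $i\in I$, such that $a^\top w>0$ on that set.

Put $p=\bar q+s\bar v$ with $s>0$ small. Then $p\in P$, and the constraints active at $p$ are exactly those in $I$. Define
$$\varphi(q)=\max\Big\{0,\ \min_{i\notin I}h_i(q)\Big\}.$$
Some index lies outside $I$, because $P$ is bounded and has nonempty interior. By continuity, there are $r,c,\varphi_0>0$ such that
$$a^\top(f(x)+G(q)u)\ge c\quad\text{and}\quad\varphi(q)\ge\varphi_0\tag{8}$$
whenever $\|q-p\|\le r$, $\|v-\bar v\|\le r$ and $u\in\mathcal U$.

For $\lambda>0$, let
$$\tilde f(x)=f(x)+\lambda\varphi(q)(v-\bar v).$$
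This drift satisfies Assumption 2. To compare normal forces, let $i\in I(x)$. If $i\in I$, then $a_i^\top(v-\bar v)=0$. If $i\notin I$, then $\varphi(q)=0$. In both cases $a_i^\top\tilde f(x)=a_i^\top f(x)$.

Suppose a trajectory with $q(0)=p$ stays in $\mathcal C$. By linear growth it exists for all $t\ge0$. The vector $e=v-\bar v$ satisfies
$$\dot e=\lambda\varphi e+g,\qquad g=f+Gu,\qquad \|g\|\le b(1+\|e\|),\tag{9}$$
with $b>0$ independent of $\lambda$. We derive a contradiction for large $\lambda$ in three steps.

First, $\|e\|$ is bounded independently of $\lambda$. Suppose $\|e(t_0)\|\ge1$, and put $\eta(t)=e(t)\exp(-\int_{t_0}^t\lambda\varphi)$ for $t\ge t_0$. Then $\|\dot\eta\|\le b(1+\|\eta\|)$. With $\sigma=b^{-1}\ln(5/4)$, Grönwall's inequality gives
$$\|\eta(t)-e(t_0)\|\le\tfrac14(1+\|e(t_0)\|)\le\tfrac12\|e(t_0)\|\quad\text{on }[t_0,t_0+\sigma].$$
The component of $e(t)$ in the direction of $e(t_0)$ is thus at least $\|e(t_0)\|/2$ on this interval. Integrating gives $D\ge\sigma(\|e(t_0)\|/2-\|\bar v\|)$. Hence, at all times,
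$$\|e\|\le M:=\max\{1,\ 2D/\sigma+2\|\bar v\|\}.$$

Second, $e$ is small initially. Let $\tau=r/(2M+2\|\bar v\|)$. Then $\|q-p\|\le r$, and so $\varphi\ge\varphi_0$, on $[0,2\tau]$. Solving (9) backward from time $2\tau$ gives, for $t\in[0,\tau]$,
$$\|e(t)\|\le M\exp(-\lambda\varphi_0\tau)+\frac{b(1+M)}{\lambda\varphi_0}.$$
For large $\lambda$ this is at most $r$, so (8) holds on $[0,\tau]$.

Third, consider $\zeta=a^\top e=a^\top v$. Since the trajectory stays in $\mathcal C$, we have $\zeta(0)\ge0$. By (8) and (9), $\dot\zeta\ge c+\lambda\varphi\zeta$ on $[0,\tau]$. Therefore
$$\zeta(\tau)\ge c\,\frac{\exp(\lambda\varphi_0\tau)-1}{\lambda\varphi_0}.$$
For large $\lambda$ this exceeds $\|a\|M$, a contradiction. The required size of $\lambda$ does not depend on the trajectory. ∎

Part (i) places no limit on the potential force away from the faces. If $f^2(x)$ is a scalar multiple of $v$, it contributes nothing to (7), and $d_\partial\le d_0\le k_Gk_1$. Other velocity-dependent forces can make $d_\partial$ larger or infinite, and Condition 1 should then be checked directly with a finite $R_\ell$. Part (ii) concerns the worst drift with the given normal forces. An individual system may need less input than $d_\partial$.

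## V. Safe Control of Pendulum Chain

Consider $n$ inverted pendulums joined by torsional springs, with a motor on the first one only:
$$\ddot q_j=\sin q_j+\kappa\sum_{|j'-j|=1}(q_{j'}-q_j)+\delta_{j1}u,\qquad |u|\le d .$$
Let $P=[-\theta,\theta]^n$, where $\pi/2\le\theta<\pi$ and $0<4\kappa\theta<\sin\theta$.

On the face $q_j=\theta$, the unforced acceleration satisfies $\ddot q_j\ge\sin\theta-4\kappa\theta>0$. The opposite face is symmetric. The drift is thus bounded on $\mathcal C$ and points strictly outward on every face.

Every linearization has the form $\ddot\xi=J(t)\xi+(w,0,\dots,0)^\top$, where $J(t)$ is symmetric and tridiagonal with off-diagonal entries $\kappa$. If it were uncontrollable on an interval, the adjoint equation $\ddot p=J(t)p$ would have a nonzero solution with $p_1\equiv0$ there. Its successive rows force $p_2\equiv\dots\equiv p_n\equiv0$, so this is impossible. Assumption 1(b) therefore holds.

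By Corollary IV.1(ii), Problem 1 is solvable for every $n$ and every $d>0$. In comparison, [1, Thm. IV.2] requires a motor on each pendulum and $d>\sqrt n$, as one sees at $q_1=\dots=q_n=\pi/2$.

Already for $n=1$, no tuning of the barrier in [1] achieves this. Its safe set is $\{|q|\le\theta,\ |v+\gamma q|\le c\}$ with $c=\gamma\theta-\epsilon>0$. The strict boundary inequality on $v+\gamma q=c$ requires $d>\sin q-\gamma^2q+\gamma c$ for all $|q|\le\theta$. Hence
$$d>\min_{\gamma\ge0}\ \max_{|q|\le\theta}|\sin q-\gamma^2q|>0 .$$

For small $d$, one can instead follow the separatrix. The variable $\zeta=v+2\sin(q/2)$ satisfies $\dot\zeta=\cos(q/2)\,\zeta+u$. If $0<c<\min\{d,\,2\sin(\theta/2)\}$, the input $u=-d\zeta/c$ makes the vector field point strictly into the band $\{|q|\le\theta,\ |\zeta|\le c\}$. Every allowed angle occurs in this band, including those at which the motor cannot hold the pendulum.

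## VI. Conclusions

Under outward actuation, and either full actuation or smooth dynamics with controllable linearizations, a finite union of polytopes admits a max-min affine CBF that retains every position. The actuators need not be able to cancel gravity. For the system class of [1] on a single polytope, $d_\partial$ is the exact worst-case input threshold given the normal forces, with the borderline case $d=d_\partial$ left undecided. Bounding the number of affine pieces as $d$ approaches $d_\partial$, and computing them efficiently, remain open.
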